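# Divergence and Lifetime of Two Adaptive Algorithms for Generalized Eigen-Decomposition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how long the two adaptive generalized eigenvector algorithms of Chatterjee and Roychowdhury can be left running at a constant gain $\eta$. The inputs are two independent i.i.d. streams with bounded supports and bounded densities, and the second density is bounded below near the origin. The answer has two parts. First, unlike Oja's rule, both algorithms diverge with probability one at every gain. Second, if the correlation estimates adapt much faster than the weights, the time $T$ of divergence satisfies

$$\log T\sim\frac{\log^2(1/\eta)}{8c\rho\,\eta}$$

in probability as $\eta\to0$. Here $c=1$ or $2$ indexes the algorithm, and $\rho$ is the peak power of the first stream. The leading term involves no other feature of the data, and does not involve the number of neurons.

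## 1. INTRODUCTION

We study the long-run behavior of single-layer networks that solve $A\Phi=B\Phi\Lambda$, $\Phi^TB\Phi=I$, from two streams with correlation matrices $A$ and $B$. In the first part, we show that bounded inputs and a small gain do not keep the weights bounded, and we trace this to the normalization. In the second part, we determine how long the weights survive.

### 1.1 BOUNDED INPUTS AND BOUNDED WEIGHTS

Oja and Karhunen (1985) showed that the single-neuron principal component rule stays bounded when the inputs are bounded and the gain is small. Chatterjee and Roychowdhury (1996), hereafter CR, introduced two analogous rules for the generalized problem, partly in order to track changing data. Their Lemma 5 states, without proof, a similar boundedness property for the second rule under decreasing gains. Tracking calls for a constant gain, and it is natural to ask whether the rules can then run indefinitely.

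The later work known to us does not settle this. Bhatia *et al.* (2018), Li and Jordan (2021) and Gemp *et al.* (2022) prove convergence for algorithms that rescale the eigenvector estimate at every step. Chen *et al.* (2019) analyze an unrescaled rule through its small-gain limits, assuming that $A$ and $B$ commute. For one neuron, their rule is the first rule of CR with unaveraged samples. Chapman *et al.* (2023) use an unconstrained quartic loss and show that it has no spurious local minima.

### 1.2 DIVERGENCE AND LIFETIME

Cubic adaptive filters can diverge on *unbounded* inputs (Nascimento and Bermudez, 2006), and adaptive systems can burst when their inputs are *not persistently exciting* (Anderson, 1985). Our inputs are bounded and have positive definite correlations. The failure comes from a long chance run of samples nearly orthogonal to the weights.

Classical large deviation theory gives times of order $e^{C/\eta}$ for leaving a fixed neighborhood of a stable point (Kushner and Yin, 2003). Here the weights must grow to size $\eta^{-1/2}$, and the orthogonality must sharpen as they grow. This produces the factor $\log^2(1/\eta)$.

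Two of our tools have precedents. Inverse moments of weighted correlation matrices were studied by Niedźwiecki and Guo (1991). Squared logarithms occur in the small deviations of geometrically weighted sums (Dunker *et al.*, 1998).

Our contributions are as follows.

1. Under the input assumptions in the abstract, both rules diverge with probability one at every constant gain. They diverge with positive probability for some admissible decreasing gains, however small, so Lemma 5 of CR does not hold as stated (Theorem 1).
2. Every rotation-equivariant polynomial single-neuron rule that learns the $B$-normalized eigenvector fails at every constant gain, for inputs with bounded densities supported on the whole unit ball (Theorem 2).
3. We prove the lifetime law, with its constant, whenever the averaging gain $\gamma$ satisfies $\gamma/\eta\to\infty$ (Theorem 3). For slower averaging, with $\gamma$ at least a fixed power of $\eta$, we find the order of $\log T$ for the first neuron (Theorem 4).

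## 2. THE ADAPTIVE ALGORITHMS AND THEIR DIVERGENCE

### 2.1 THE TWO ALGORITHMS

Let $n\ge2$, $\eta>0$ and $0<\gamma\le1$. The correlation estimates are

$$A_k=(1-\gamma)A_{k-1}+\gamma x_kx_k^T,\qquad B_k=(1-\gamma)B_{k-1}+\gamma y_ky_k^T. \tag{1}$$

With $W=W_{k-1}\in\mathbb R^{n\times p}$, the weights are updated by

$$W_k=W+\eta\Big(cA_kW-B_kW\,\mathrm{UT}[W^TA_kW]-(c-1)A_kW\,\mathrm{UT}[W^TB_kW]\Big), \tag{2}$$

where UT denotes the upper triangular part, diagonal included. The cases $c=1$ and $c=2$ are algorithms (8) and (10) of CR.

**Assumption (A1).** The sequences $\{x_k\}$ and $\{y_k\}$ are independent, and each is i.i.d. with bounded support and a bounded density. The density of $y_k$ is bounded below by a positive constant on some ball $\|y\|\le3r$.

Thus $A=E[x_kx_k^T]$ and $B=E[y_ky_k^T]$ are positive definite. Let $\rho$ be the maximum of $\|x\|^2$ on the support of $x_k$.

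**Assumption (A2).** The initial values are fixed. The matrices $A_0$ and $B_0$ are positive definite, $\|A_0\|\le\rho$, and the first column of $W_0$ is nonzero.

CR remark that one of the two matrix sequences should be well behaved. We therefore also treat the *known-$A$ variant*, in which $A_k\equiv A$. There we set $\rho=\|A\|$ and assume that the largest eigenvalue of $A$ is simple. All results on (2) assume A1 and A2 and cover both variants. In both, $\|A_k\|\le\rho$ and $\|B_k\|\le\bar b$ for a constant $\bar b$.

The first column $w_k$ of $W_k$ evolves independently of the others. Write $w=w_{k-1}$ and

$$\hat w=w/\|w\|,\qquad a=w^TA_kw,\qquad \hat a=\hat w^TA_k\hat w,\qquad b=w^TB_kw.$$

Then $w_k=w+\eta F$, where

$$F=(c-(c-1)b)A_kw-aB_kw,\qquad w^TF=ca(1-b). \tag{3}$$

Below, $C$ and $\mu$ denote large and small positive constants that do not depend on $\eta$ or $\gamma$. Since $\|A_kw\|^2\le\rho a$ and $\|B_kw\|^2\le\bar bb$,

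$$\|F\|^2\le Ca(1+\|w\|^2b),\qquad \|F\|\le C\|w\|(1+\|B_k\|\|w\|^2). \tag{4}$$

Projecting $w_k$ on $\hat w$ gives

$$\|w_k\|\ge\|w\|\,\big|1+c\eta\hat a(1-b)\big|. \tag{5}$$

We define the *lifetime* by

$$T=\min\{k:\ \|w_{j+1}\|\ge2\|w_j\|>0\text{ for all }j\ge k\}.$$

### 2.2 DIVERGENCE AT EVERY GAIN

A *state* is a triple $(w_k,A_k,B_k)$. The *cost* of an event is minus the logarithm of its probability given the current state. Our cost bounds are uniform over the stated starting states, so they add over successive stages.

We can *excite* the stream $x$, at cost $C$ per step, so that $\hat a\ge\mu$ after $C/\gamma$ steps:

- If $\gamma>1/2$, require $|\hat w^Tx_k|$ to exceed a small constant.
- If $\gamma\le1/2$, require $x_k$ to cycle through small neighborhoods of a basis contained in its support. This gives the stronger conclusion $A_k\succeq\mu I$.

The stream $y$ can be excited in the same way. Fix $r_0\in(0,\|w_0\|]$ with $\bar br_0^2\le1/2$.

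**Lemma 1.**

*(a) For $\delta\le1/2$, a step multiplies $\|w\|$ by at most $\delta$ with conditional probability at most $C\sqrt{\delta/\gamma}$. In particular, $w_k\ne0$ with probability one.*

*(b) While $\|w\|<r_0$, the norm cannot decrease. Starting from norm $\omega<r_0$, it reaches $r_0$ in expected time at most $C(1+\log(r_0/\omega))/(\gamma\min(1,\eta))$.*

*(c) Let $X=\eta\gamma^2\|w_k\|^2/(1+\eta)$. Given the state at time $k$, the probability that $T>k$ is at most $CX^{-1/4}$.*

**Proof.** Put $\xi=\hat w^Tx_k$ and $\zeta=\hat w^Ty_k$. These have uniformly bounded conditional densities. Also $\hat a\ge\mu\gamma\xi^2$ and $b\ge\gamma\zeta^2\|w\|^2$.

(a) Given $x_k$, the quantity $1+c\eta\hat a(1-b)$ is affine in $\zeta^2$, with slope $-c\eta\gamma a$. It can be at most $1/2$ only if $c\eta a\bar b\ge1/2$. By (5), the event therefore confines $\zeta^2$ to an interval of length at most $4\bar b\delta/\gamma$.

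(b) Here $b\le1/2$, so $\log\|w\|$ increases by at least $\mu\gamma\min(1,\eta)\xi^2$. The variable $\xi^2$ is bounded and has conditional mean at least $\lambda_{\min}(A)$. Optional stopping gives the bound.

(c) By (5), a step fails to double the norm only if $c\eta\hat ab<3+c\eta\rho$. After $j$ consecutive doublings, this forces $\min(|\xi|,|\zeta|)\le C(4^jX)^{-1/4}$. Sum the probabilities over $j\ge0$. ∎

**Lemma 2.** *Let $H\ge C$ and $t=C(\gamma^{-1}+\eta^{-1})\log(H/\gamma)$. From any state with $\|w\|\ge r_0$, the norm reaches $H$ within $t$ steps at cost at most $Ct\log H$.*

**Proof.** At each step, excite $x$ and require $\|y_k\|\le1/(2H)$. Require also that $\|w_k\|>\delta\|w_{k-1}\|$, where $\delta$ is a sufficiently small constant times $\gamma H^{-2n}$. By Lemma 1(a), each step succeeds with probability at least $\mu H^{-n}$. By Lemma 1(b), the norm stays above $\delta r_0$.

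After $C\gamma^{-1}\log H$ steps, we have $\|B_k\|\le1/(2H^2)$ and $\hat a\ge\mu$. From then on, (5) multiplies the norm by at least $1+\mu\eta/2$ per step until it reaches $H$. ∎

**Theorem 1.** *Let A1 and A2 hold.*

*(a) For every $\eta>0$ and $\gamma\in(0,1]$, we have $T<\infty$ with probability one.*

*(b) Replace the gains by $\eta_k=\eta k^{-\nu}$, with $0<\nu<1$, and by $\gamma_k=1/k$ or $\gamma_k=1$. Then for every $\eta>0$, we have $\|w_k\|\to\infty$ with positive probability.*

**Proof.** (a) By Lemma 1(a) and (b), $\|w_k\|\ge r_0$ infinitely often. At each such time, Lemmas 2 and 1(c) bound the conditional probability of $T<\infty$ below by a fixed positive number. Lévy's zero-one law gives the claim.

(b) Choose $x^\circ$ in the support of $x_k$ with $w_0^Tx^\circ\ne0$. The inputs $x_j=x^\circ$, $y_j=0$ for $j\le k$ give $B_j=0$ and $\log\|w_k\|\ge\kappa k^{1-\nu}-C$ for some $\kappa>0$. By continuity, half this norm is attained with positive probability.

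Since $\eta_j\gamma_j^2\ge\eta j^{-3}$, the proof of Lemma 1(c) bounds the probability of any later failure to double by $O(k^{3/4}\|w_k\|^{-1/2})$. This is less than one for large $k$. ∎

The gains in (b) satisfy the assumptions of CR. Their convergence theorem assumes recurrence to a compact set and is not contradicted, but that assumption fails for these gains.

## 3. NORMALIZATION AND DIVERGENCE

The failure extends beyond the particular cubic terms in (2). Consider a rule $w_k=w_{k-1}+\eta f(w_{k-1},z_k)$, where $z_k$ is a fresh batch of independent samples from the two streams. Let $f$ be a polynomial with $f(Qw,Qz)=Qf(w,z)$ for all orthogonal $Q$.

Let $\phi_1$ be the principal generalized eigenvector, scaled so that $\phi_1^TB\phi_1=1$. Call $f$ *self-normalizing* if almost every solution of $\dot w=Ef(w,z)$ tends to $\pm\phi_1$. We require this for all sign-symmetric input laws in the unit ball with $A,B$ positive definite and distinct generalized eigenvalues.

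**Theorem 2.** *Let $f$ be self-normalizing, and let both streams have bounded densities whose support is the unit ball. Let $\eta>0$ and $w_0\ne0$. Then with probability one $\|w_k\|$ tends to $0$ or to $\infty$, and the second outcome has positive probability.*

**Proof.** Let $\psi$ be the maximum of $w^Tf(w,z)$ over batches in the unit ball. By equivariance, it is a continuous function of $\|w\|$ alone. If $\psi(R)\le0$ for some $R>0$, then the ball of radius $R$ is forward invariant for every mean flow. This is impossible, because $\|\phi_1\|>R$ when $\|B\|<R^{-2}$.

Hence $\psi>0$. A suitable batch raises $\|w\|^2$ by at least $2\eta\psi(\|w\|)$, so every level can be exceeded from every $w\ne0$ with positive probability.

The degree $d$ of $f$ in $w$ is at least two. Otherwise the mean flow would be affine and odd, hence linear, and its limit would scale with the starting point. Let $f_d$ be the part of degree $d$. By equivariance, $\|f_d(\hat w,\cdot)\|^2$ is a fixed nonzero polynomial composed with an orthogonal map.

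On a convex body, the set where a nonzero polynomial has modulus at most $t$ has volume $O(t^\kappa)$ for some $\kappa>0$ (Brudnyi and Ganzburg, 1973). A step from a large $w$ fails to double the norm only if $\|f_d(\hat w,z)\|=O(1/\|w\|)$. Summing as in Lemma 1(c), we find that the probability of divergence tends to one as $\|w\|\to\infty$.

By compactness, this probability is bounded below on each set $\{\|w\|\ge R\}$ with $R>0$. Lévy's zero-one law completes the proof. ∎

The proof needs only $\psi>0$ and $d\ge2$. Both properties are immediate for the single-vector updates of Chen *et al.* (2019) and Chapman *et al.* (2023), fed with batch correlation matrices from these two streams.

Another normalization avoids the failure. The following rule is a two-stream form of the norm-controlled rule of Yuille *et al.* (1989):

$$w_k=w+\eta\big((1-\|w\|^2)\,x_kx_k^T-\|w\|^2\,y_ky_k^T\big)w. \tag{6}$$

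**Proposition 1.** *For inputs in the unit ball and $\eta\le1/2$, rule (6) maps the unit ball into itself. If $A,B$ are positive definite with distinct generalized eigenvalues, then almost every solution of its mean flow converges to a nonzero multiple of $\phi_1$.*

**Proof.** For $\|w\|\le1$ we have $\|w_k\|\le\|w\|(3-\|w\|^2)/2\le1$.

Put $S=A+B$, $s=\|w\|^2$ and $g=\hat w^T(A-sS)\hat w$. The mean flow is $\dot w=(A-sS)w$, and it gives

$$\dot s=2sg,\qquad \dot g=2\|\dot{\hat w}\|^2-2s(\hat w^TS\hat w)g.$$

Thus $g$ changes sign at most once. Also $s$ stays in a compact subset of $(0,\infty)$, since $g>0$ for small $s$ and $g<0$ for $s\ge1$. Hence $\int|g|\,dt$ is finite, and then so is $\int\|\dot{\hat w}\|^2dt$. By uniform continuity $\dot w\to0$, so $w$ converges to one of the finitely many nonzero equilibria.

At an equilibrium, the Jacobian preserves $w^\perp$ and acts there as $A-sS$. This has a positive eigenvalue unless $w$ is parallel to $\phi_1$. By the center-stable manifold theorem, the other equilibria attract a null set. ∎

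## 4. PROOF OF THE LIFETIME LAW

We return to (2). The proof has three steps: (1) bounding the probability that the weights climb to a given level; (2) constructing a climb that attains this bound; and (3) converting a climb almost to $\eta^{-1/2}$ into divergence at little extra cost.

All limits are as $\eta\to0$. Put

$$L=\log(1/\eta),\qquad h=2c\rho\eta(1+c\rho\eta),\qquad T_\beta=\min\{k:\|W_k\|_F\ge\eta^{-\beta}\}.$$

Let $N_k=\|W_k\|_F^2$. Let $e_k$ be the unit vector along a longest column of $W_{k-1}$, and put $E_k=(e_k^TA_ke_k)(e_k^TB_ke_k)$.

**Lemma 3.** *There is a constant $\kappa>0$ such that, whenever $\eta(1+N_{k-1})$ is sufficiently small,*

$$N_k\le N_{k-1}\big(1+h(1-\kappa N_{k-1}E_k)\big).$$

**Proof.** Put $P=W^TA_kW$, $Q=W^TB_kW$ and $D=\sum_iP_{ii}Q_{ii}$. Write the increment in (2) as $\eta(cA_kW-G)$. Then

$$\operatorname{tr}(W^TG)=c\sum_{i\le j}P_{ij}Q_{ij}=\tfrac c2\big(\operatorname{tr}(PQ)+D\big)\ge D/2.$$

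Column $j$ of $B_kW\,\mathrm{UT}[P]$ has norm at most $\sum_i(\bar bQ_{ii}P_{ii}P_{jj})^{1/2}$. The other part of $G$ satisfies the symmetric bound, so $\|G\|_F^2\le CN_{k-1}D$. Expanding the square now gives $N_k\le(1+h)N_{k-1}-\eta D/2$. Finally, $D\ge(N_{k-1}/p)^2E_k$. ∎

**Lemma 4.** *Fix $s\in(0,1)$.*

*(a) There is a constant $C_s$, independent of the gains, such that for all $j$ and $t$,*

$$E\Big[\prod_{k=j+1}^{j+t}E_k^{-s/2}\Big]\le C_s^t.$$

*(b) As $\gamma\to0$ and $u\to\infty$, uniformly in $k$,*

$$\Pr(\lambda_{\min}(B_k)\le e^{-u})\le\exp\big(-(s-o(1))u^2/(4\gamma)\big).$$

**Proof.** Constants in this proof may depend on $s$. If $\gamma>1/2$, then $E_k\ge\mu(e_k^Tx_k)^2(e_k^Ty_k)^2$. Since $s<1$ and $e_k$ is determined by the past, (a) follows by successive conditioning.

Let $\gamma\le1/2$, and fix $m$ with $sm<m-n$. Put $Y_j=y_jy_j^T$ for $j\ge1$ and $Y_j=B_0$ for $j\le0$. The variables

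$$\sigma_i=\lambda_{\min}(Y_{(i-1)m+1}+\dots+Y_{im})$$

are independent, and are positive constants for $i\le0$.

If $i\ge1$ and $\sigma_i\le\tau^2\le1$, then some vector $v$ in a $\tau$-net of the sphere satisfies $|v^Ty_j|\le C\tau$ throughout the block. The net can be chosen with at most $(3/\tau)^n$ points, so this has probability at most $C\tau^{m-n}$. Hence $K=\sup_iE\sigma_i^{-sm/2}$ is finite.

With $\theta=(1-\gamma)^m$, equation (1) gives

$$\lambda_{\min}(B_k)\ge\gamma\theta^2\sum_{l\ge0}\theta^l\sigma_{\lfloor k/m\rfloor-l}\ge\mu\prod_{l\ge0}\sigma_{\lfloor k/m\rfloor-l}^{(1-\theta)\theta^l}. \tag{7}$$

The second step uses the weighted arithmetic-geometric mean inequality, together with $1-\theta\le m\gamma$ and $\theta\ge2^{-m}$.

Multiply (7) over $t$ consecutive values of $k$. The total exponent $q_i$ of $\sigma_i$ satisfies $q_i\le m$ and $\sum_iq_i=t$. By independence and Jensen's inequality,

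$$E\prod_i\sigma_i^{-sq_i/2}\le\prod_iK^{q_i/m}=K^{t/m}.$$

The same argument applies to the independent matrices $A_k$, and is unnecessary when $A$ is known. This proves (a).

For (b), keep only the first $I=\lceil u/|\log\theta|\rceil$ terms of the sum in (7). The unweighted mean inequality gives $\lambda_{\min}(B_k)\ge\mu e^{-u/2}(\prod\sigma_i)^{1/I}$, where the product is over those terms. Markov's inequality bounds the probability in (b) by $(Ce^{-smu/4})^I$. Since $mI\sim u/\gamma$, the claim follows. ∎

**Lemma 5.** *Fix $\beta\in(0,1/2)$ and $\varepsilon>0$. For any choice of $\gamma=\gamma(\eta)$, with probability tending to one,*

$$\log T_\beta\ge(1-\varepsilon)\beta^2L^2/h.$$

**Proof.** Fix $s\in(0,1)$ with $s>1-\varepsilon$. Put $U_k=\log N_k$ and $\Psi(u)=s(u-M)^2/(4h)$, where $M>U_0$ is a constant chosen below.

Consider a step $k\le T_\beta$ with $U_{k-1},U_k\ge M+1$. Let $\bar U$ be the mean of these two values, and put $Z=\kappa N_{k-1}E_k$. Lemma 3 gives $U_k-U_{k-1}\le h(1-Z)$. Using $\bar U-M\ge1$, $\bar U\le U_{k-1}+1$ and $Z\ge\log Z$, we obtain

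$$\Psi(U_k)-\Psi(U_{k-1})\le\tfrac s2(\bar U-M)(1-Z)\le\tfrac s2(1-M-\log\kappa)-\tfrac s2\log E_k. \tag{8}$$

Choose $M$ so that $\frac s2(1-M-\log\kappa)+\log C_s\le-1$.

The time $T_\beta$ ends a stretch $j,\dots,j+t$ on which $U\ge M+1$, with $U_j\le M+2$. Over this stretch, $\Psi$ increases by at least

$$\Delta=\Psi(2\beta L)-1/h=(s-o(1))\beta^2L^2/h.$$Sum (8) over the stretch and exponentiate. By Lemma 4(a) and Markov's inequality, a given pair $(j,t)$ occurs with probability at most $e^{-\Delta-t}$. Hence $\Pr(T_\beta\le k)\le ke^{-\Delta}$ for every $k$. ∎

For the next two lemmas, assume $\gamma/\eta\to\infty$. Put $H_*=1/(\eta\gamma)$, and call a state *quiet* if $\|B_k\|\le1/(2H_*^2)$. Requiring $\|y_k\|\le1/(2H_*)$ costs $CL$ per step. It preserves quietness, and it makes any state quiet within $CL/\gamma$ steps. The total cost of doing so is $o(L^2/\eta)$.

**Lemma 6.** *Fix $\beta\in(0,1/2)$, $\varepsilon>0$ and $r_1\ge r_0$, and let $\eta$ be small. From any state with $r_0\le\|w\|\le r_1$, a quiet state with $\|w\|\ge\eta^{-\beta}$ is reached in $O(L/\eta)$ steps at cost at most $(1+\varepsilon)\beta^2L^2/h$.*

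**Proof.** Choose a unit vector $e$ with $\sqrt\rho\,e$ in the support of $x_k$, and put $A_*=\rho ee^T$. In the known-$A$ variant, let $e$ be the top eigenvector of $A$, and put $A_*=A$. Write

$$w=qe+z\ \ (z\perp e),\qquad J=3ee^T-2I,\qquad V=w^TJw=q^2-2\|z\|^2.$$

Let $\delta>0$ be small.

*Alignment.* Requiring the samples to lie within $\delta'$ of fixed points $x^\circ,y^\circ$ of their supports has bounded cost per step. For the points chosen below, this bound is uniform. Because $\eta/\gamma\to0$, Gronwall's inequality shows that over $O(1/\eta)$ such steps, $w$ follows the flow $\dot w=F$ with $A_k=x^\circ x^{\circ T}$ (or $A$) and $B_k=y^\circ y^{\circ T}$. The error is $O(\delta')+o(1)$.

If $q$ is near zero, we first move it away. Take $y^\circ=0$, and choose $x^\circ$ from a fixed finite subset of the support, with $|e^Tx^\circ|$ and $|\hat w^Tx^\circ|$ at least $\mu$. In the known-$A$ variant, take instead $y^\circ=r(e+\hat w)$. In either case $|\dot q|$ is bounded below when $q$ is near zero, so a short fixed time makes $|q|\ge\mu$.

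Next take $x^\circ=\sqrt\rho\,e$ and $y^\circ=0$. The flow is then $\dot w=cA_*w$, and a long fixed time makes $V\ge2$. For small $\delta'$, we have thus reached, at cost $O(1/\eta)$, a state with

$$V\ge1,\qquad\|w\|\le r_2,\qquad\|A_k-A_*\|\le\delta,\qquad\|B_k\|\le\delta/(2r_2^2).$$

Here $r_2$ is a constant that does not depend on $\delta'$.

*Climb.* Restart the clock. At step $k$, require $\|x_kx_k^T-A_*\|\le\delta$ (nothing, if $A$ is known) and

$$(e^Ty_k)^2\le\tau_k^2:=\frac{\delta}{2r_2^2}(1+h)^{-k}.$$

This costs at most $kh/2+O(1)$. Since $\gamma\ge2h$, induction in (1) gives $e^TB_ke\le2\tau_k^2$. While $\eta\|w\|^2=o(1)$, Lemma 3 with $p=1$ gives $\|w_k\|^2\le r_2^2(1+h)^k$. Therefore $q^2e^TB_ke\le\delta$, and the Cauchy-Schwarz inequality yields

$$3|q\,e^TB_kw|\le3\sqrt{\delta b}\le b/2+9\delta/2.$$

When $V>0$, the quantity $\Gamma=w^TJA_*w=\rho q^2-2z^TA_*z$ satisfies

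$$\max(\rho V,\ \mu\|w\|^2)\le\Gamma\le w^TA_*w.$$

It follows that $(1-C\delta)\Gamma\le w^TJA_kw\le5a/4$ and $a\le C\Gamma$. By (3),

$$w^TJF=(c-(c-1)b)\,w^TJA_kw+2ab-3aq\,e^TB_kw\ \ge\ c(1-C\delta)\Gamma+ab/4.$$

By (4), the second-order term $\eta^2F^TJF$ is at least $-o(\eta)(\Gamma+ab)$. Hence

$$V_k\ge\big(1+(1-C\delta)h\big)V_{k-1}.$$

After $t=(1+O(\delta))\,2\beta L/h$ steps, we have $\|w\|^2\ge V\ge\eta^{-2\beta}$. For small $\delta$, the bound $r_2^2(1+h)^t=o(1/\eta)$ justifies the assumption $\eta\|w\|^2=o(1)$ throughout. The total cost is

$$ht^2/4+O(t)=(1+O(\delta))\beta^2L^2/h.$$

During the last $CL/\gamma$ steps, impose the stronger condition $\|y_k\|\le1/(2H_*)$. The final state is then quiet, at extra cost $o(L^2/\eta)$. ∎

A large norm does not by itself give divergence. When $\gamma$ is small, $B_k$ grows slowly, and the weights may shrink as soon as the iteration becomes unstable. (Compare the self-stabilization described by Damian *et al.*, 2023.) We therefore hold the weights near an equilibrium until it has become strongly unstable.

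**Lemma 7.** *Fix $\varepsilon\in(0,1/2)$, and let $\eta$ be small. From a quiet state with $\|w\|\ge\eta^{-1/2+\varepsilon}$, the norm reaches $H_*$ in $O(L/\eta)$ steps at cost at most $C\varepsilon L^2/\eta$. Here $C$ does not depend on $\varepsilon$.*

**Proof.** Excite $x$ throughout, and stop if the norm reaches $H_*$. First remain quiet for $C/\gamma+C\varepsilon L/\eta$ steps. By (5), we then have $\eta\|w\|^2\ge\eta^{-\varepsilon}$. This stage accounts for the stated cost. The remaining stages cost $o(L^2/\eta)$.

If $\eta\gamma\|w\|^2$ exceeds a large constant, require $|\hat w^Ty_k|\ge\mu$. Then (5) doubles the norm at every step, and $O(L)$ steps suffice. Otherwise we have

$$\gamma\to0,\qquad\eta\|w\|\to0,\qquad\gamma\|w\|^2\to\infty,\qquad A_k\succeq\mu I.$$

*Balancing steps.* Call a state *balanced* if $B_kw=A_kw/a$. In that case $b=1$ and $F=0$. Given $x_k$, put

$$v=A_kw/a-(1-\gamma)B_{k-1}w.$$

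If $v^Tw>0$, the sample $y_k=v/\sqrt{\gamma\,v^Tw}$ produces a balanced state. From our quiet state, $\|v\|\le C/\|w\|$ and $v^Tw\ge1/2$. So this sample has norm $o(1)$.

*Loading steps.* From a balanced state, feed any $y_k$ with $\|y_k\|\le r$ and $|y_k^Tw|\le C/\|w\|$. This changes $B_kw$ and $A_kw/a$ by $O(\gamma/\|w\|)$, and gives $b=1-\gamma+o(\gamma)$. Thus $w$ moves by a vector $d$ of norm $O(\eta\gamma\|w\|)$, and

$$(w+d)^TB_k(w+d)=1-\gamma+o(\gamma).$$

At the next step, therefore,

$$\|v\|=O(\gamma/\|w\|+\eta\gamma\|w\|)=o(\gamma),\qquad v^T(w+d)\ge\gamma.$$

So a sample of norm $o(1)$ restores the balance.

Now balance once, and then perform $\lceil1/\gamma\rceil$ pairs of loading and balancing steps. Use loading samples of norm $r$ orthogonal to $w$. The weights change by $O(\eta\|w\|)$ in total, and at the end $\operatorname{tr}B_k\ge\mu$.

We allow an error of $\eta^{10}$ in each prescribed sample. Since $\|w\|\le1/\eta$, this disturbs the balance by $O(\gamma\eta^8)$, which affects none of the estimates. The errors do not accumulate, because each balancing sample is computed from the actual state. The cost of this stage is $O(L/\gamma)$.

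*Release.* Denote the resulting state by $(w,\tilde A,\tilde B)$, and let $f$ be a top unit eigenvector of $\tilde B$. Since $\|\tilde B\|\ge\mu$ and $\|\tilde Bw\|\le C/\|w\|$, we have $|f^Tw|\le C/\|w\|$. Put

$$\sigma=\eta\,w^T\tilde Aw\ge\mu\eta^{-\varepsilon},\qquad m=\lceil3/\varepsilon\rceil.$$

Condition on the next $m$ samples of $x$. Consider the following $m$ inputs $y$: first the loading sample $rf$, and then, alternately, exact balancing samples and zero loading samples. Along the resulting trajectory, $\|B_kw_{k-1}\|=O(1/\|w\|)$. By (3), the Jacobian of each step with respect to the weights is therefore $-\sigma(\tilde B+o(1))$.

Replace the first input by $rf+t\hat w$, with $0\le t\le r$, and keep the others fixed. At $t=0$, the derivative of each of the $m$ matrices $B_k$ is $(1+o(1))\gamma r(f\hat w^T+\hat wf^T)$. Hence the derivative $u_j$ of the weights after $j$ steps satisfies $u_0=0$ and

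$$u_j=-\sigma(\tilde B+o(1))u_{j-1}-\sigma\gamma r\|w\|(f+o(1)).$$

Since $\sigma\to\infty$ and $m$ is fixed,

$$f^Tu_m=(1+o(1))(-\sigma)^m\|\tilde B\|^{m-1}\gamma r\|w\|.$$

Its modulus is at least $\mu_\varepsilon\eta^{-5/2}$ for some $\mu_\varepsilon>0$.

The $f$-component of the final weights is a polynomial $P(t)$ of degree at most $3^m$. The Markov brothers' inequality gives

$$|P'(0)|\le(2\cdot9^m/r)\max_{[0,r]}|P|.$$

As $H_*\le\eta^{-2}$, some $t$ gives a final norm of at least $2H_*$.

The final weights are polynomials of bounded degree in the $m$ inputs $y$, with coefficients bounded by a fixed power of $1/\eta$. So the norm stays above $H_*$ when these inputs are perturbed by at most $\eta^{C_\varepsilon}$. They all lie in the ball $\|y\|\le2r$, so by A1 the release costs $O(L)$. ∎

We can now prove the main result.

**Theorem 3.** *Let A1 and A2 hold, and let $\eta\to0$ with $\gamma/\eta\to\infty$. Then for every $p$ and every $\beta>0$, in probability,*

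$$\frac{\eta\log T}{\log^2(1/\eta)}\to\frac1{8c\rho},\qquad\frac{\eta\log T_\beta}{\log^2(1/\eta)}\to\frac{\min(\beta,\tfrac12)^2}{2c\rho}.$$

**Proof.** Let $\beta<1/2$. By (4), the norm cannot double in one step while it is below $\eta^{-\beta}$. So $T\ge T_\beta$, and Lemma 5 gives all the lower bounds.

For the upper bound on $T$, put $\beta=1/2-\varepsilon$ and $\omega=\exp(-L^3/\eta)$. From any state, we force $\|w\|$ out of $(\omega,H_*)$ by the following round, stopping as soon as it leaves.

1. Make the state quiet. If then $\|w\|\ge\eta^{-\beta}$, go to step 5.
2. Excite both streams. During the first $C/\gamma$ steps, the norm at most doubles. After that, Lemma 3 with $p=1$ multiplies $\|w\|^2$ by at most $1-h$ per step, until $\|w\|$ falls below a constant $r_1\ge2r_0$. This costs $O(L/\eta)$.
3. If $\|w\|<r_0$, wait until $\|w\|\in[r_0,r_1]$. By Lemma 1(b), a time polynomial in $1/\eta$ suffices with probability at least $1/2$.
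4. Apply Lemma 6.
5. Apply Lemma 7.

A round has length polynomial in $1/\eta$ and cost at most $(1/(8c\rho)+C\varepsilon)L^2/\eta$. By the Markov property, with probability tending to one, the norm leaves $(\omega,H_*)$ before time

$$\exp\big((1/(8c\rho)+2C\varepsilon)L^2/\eta\big).$$

By Lemma 1(b), a downward exit requires a single step from above $r_0$ to at most $\omega$. By Lemma 1(a), this has probability at most $C\sqrt{\omega/\gamma}$ per step, which is negligible over that horizon. After an upward exit, Lemma 1(c) applies with $X\ge1/(2\eta)$. So with probability tending to one, $T$ is at most the exit time. Letting $\varepsilon\to0$ gives the law for $T$.

For $T_\beta$ with $\beta<1/2$, use the same argument with the interval $(\omega,\eta^{-\beta})$ and steps 2 to 4. For $\beta\ge1/2$, use $T_\beta\le T+O(L)$. ∎

**Theorem 4.** *Let A1 and A2 hold, fix $K\ge1$, and let $\eta\to0$ with $\eta^K\le\gamma\le K\eta$. There is a constant $C$ such that, for every $\varepsilon>0$, with probability tending to one,*

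$$\Big(\frac14-\varepsilon\Big)\frac{\log^2(1/\eta)}{\gamma}\le\log T\le C\,\frac{\log^2(1/\eta)}{\gamma}.$$

**Proof.** Since $T$ concerns only the first neuron, take $p=1$. By (3) and (4), while $\eta(1+\|w\|^2)$ is small, the norm can increase only if $b\le2$. For $\beta<1/2$, we therefore have $\lambda_{\min}(B_k)\le8\eta^{2\beta}$ at time $k=T_\beta\le T$. Lemma 4(b) and a union bound give the lower bound, on letting $s\to1$ and $\beta\to1/2$.

For the upper bound, repeat the last proof with $\omega=\exp(-L^3/\gamma)$. A round now consists of waiting until $\|w\|\ge r_0$, and then applying Lemma 2 with $H=1/(\eta\gamma)$. It costs $O(L^2/\gamma)$. ∎

## 5. AN EXAMPLE

In the interference cancellation problem that motivated CR, $x_k$ is the signal and $y_k$ is the interference. If the interference happens to avoid the direction of the weights for a long time, the network behaves as though it had found a perfect null. The weights then grow until the return of ordinary interference destabilizes the iteration. For inputs that satisfy A1, our results have the following consequences.

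- Averaging as in (1) leaves the leading term of $\log T$ unchanged while $\gamma\gg\eta$. For the first neuron, it raises the order of $\log T$ when $\gamma\ll\eta$.
- At equal gain and with $\gamma\gg\eta$, the second algorithm lives for the square root of the lifetime of the first, up to $o(1)$ in the exponent.
- The two streams play different roles. With $\gamma\gg\eta$, knowing $A$ exactly only replaces the peak power by $\|A\|$. Knowing $B$ exactly keeps the first neuron bounded forever at small gain, because its norm then increases only when $w^TBw\le2$.

These laws are asymptotic, and the lifetimes they describe are very long when the gain is small. We have not determined the constant in Theorem 4, or the lifetime for inputs from a finite alphabet.
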